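# Projection-Free Learning Pays in Samples, Because Linear Oracles Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Frank–Wolfe minimizes a smooth convex loss while touching the feasible set only through a linear minimization oracle (LMO). It needs order $\epsilon^{-3}$ samples to reach error $\epsilon$, whereas methods that project need order $\epsilon^{-2}$. The gap can be closed in Euclidean geometry, or when individual samples are smooth. In $\ell_1$ and nuclear norm geometry, it has been unknown whether the gap is necessary.

We show that it is, and determine its size. For convex subsets of the $\ell_1$ ball in $\mathbb R^d$ and bounded gradient noise, the optimal sample complexity with $Q$ calls to the LMO is $\Theta(\epsilon^{-2}\log d+\epsilon^{-3}\log(d/Q))$, for all $Q$ from order $1/\epsilon$ up to $d/\mathrm{poly}(1/\epsilon)$. The lower bound holds for every randomized algorithm, with unlimited computation between oracle calls. In high dimension, minibatch Frank–Wolfe is therefore optimal up to a constant among all methods making $d^{0.99}$ calls. The matching upper bound comes from a momentum method with a shifted entropy regularizer.

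## 1 Introduction

Many learning problems impose constraints over which linear functions are easy to minimize but projections are expensive. Projection-free methods are designed for these problems [13, 18]. When gradients are estimated from data, they can also need more samples than methods that project.

In this work, we show that this cost is unavoidable in $\ell_1$ geometry, and we compute the rate at which oracle calls can be exchanged for samples.

**Stochastic Frank–Wolfe.** To minimize a convex function $f$ over a convex set $K$, the method forms a minibatch gradient $g_t$ at $x_{t-1}$ and sets
$$
s_t\in\arg\min_{s\in K}\langle g_t,s\rangle,\qquad x_t=(1-\gamma_t)x_{t-1}+\gamma_ts_t. \tag{1}
$$
It takes order $1/\epsilon$ steps, each with a batch of order $1/\epsilon^2$ [17]. Momentum removes the large batches but keeps the total of $\epsilon^{-3}$ [23]. Three approaches are known to reach $\epsilon^{-2}$.

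i) **[Gradient Sliding]** Lan and Zhou [22] approximate Euclidean projections by Frank–Wolfe steps. Their guarantee uses Euclidean constants, as does the nonsmooth extension in [28]. If smoothness is measured in $\ell_1$ and noise in $\ell_\infty$, converting the constants costs a factor of $d$.

ii) **[Variance Reduction]** Estimators based on gradient differences reach $\epsilon^{-2}$ when the individual samples are smooth [31, 32]. This is stronger than smoothness of their mean.

iii) **[Mirror Descent]** Stochastic mirror descent needs order $\epsilon^{-2}\log d$ samples [24], but it computes Bregman projections onto $K$.

To our knowledge, it has been open whether any method can beat $\epsilon^{-3}$ in $\ell_1$ geometry with $\mathrm{poly}(1/\epsilon,\log d)$ linear minimizations and no further assumption on the samples.

| Method | Samples | Access to $K$ |
|---|---|---|
| Minibatch Frank–Wolfe [17] | $\epsilon^{-3}\log d$ | $\epsilon^{-1}$ LMO calls |
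| Euclidean sliding [22] | $d\,\epsilon^{-2}$ | $d\,\epsilon^{-1}$ LMO calls |
| Mirror descent [24] | $\epsilon^{-2}\log d$ | Bregman projections |
| **This work, upper and lower bound** | $\epsilon^{-2}\log d+\epsilon^{-3}\log(d/Q)$ | $Q$ LMO calls |

*Table 1: Guarantees translated to $\ell_1$ geometry, with unit smoothness and noise. The range of $Q$ is given in Theorem 3.1.*

**The Oracle Finds the Tied Votes.** Our main result is that the optimal number of samples, for smoothness $L$ and noise level $\sigma$, has order
$$
\frac{\sigma^2}{\epsilon^2}\log d+\frac{L\sigma^2}{\epsilon^3}\log\frac dQ. \tag{2}
$$
The second term is the product of two effects.

1) **[Many Levels]** A good solution may have to spread its mass over order $L/\epsilon$ parts of $K$, which we call levels. The LMO exposes a new level only when the query penalizes every remaining vertex of the current one.

2) **[Overfitting Within a Level]** Each sample casts a noisy vote on the sign of each gradient coordinate. After $B$ samples, the vote is still tied on roughly $d\exp(-B\epsilon^2/\sigma^2)$ coordinates. If $K$ has vertices supported on these coordinates, the samples give no way to penalize them. The learner must keep sampling until few enough remain to be removed by its $Q$ oracle calls. This requires $B\gtrsim(\sigma/\epsilon)^2\log(d/Q)$ at every level.

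**Why Not Use Gaussian Noise?** A common way to prove a stochastic lower bound is to add Gaussian noise to a hard deterministic problem. That cannot work here. Under Gaussian noise with any fixed covariance, even an unknown one, order $\epsilon^{-2}\log d$ samples and LMO calls suffice (Proposition 4.2). Our construction builds the feasible set and the noise distribution from the same hidden table.

**Outline.** Section 2 defines the model. Section 3 states the main result, constructs the hard instance and compares it with earlier work. Section 4 gives the matching algorithm, and Section 5 discusses what remains open. Complete proofs are in Appendix A.

## 2 Preliminaries on Oracles and Convex Functions

Let $d\ge2$ and $\mathbb B=\{x\in\mathbb R^d:\|x\|_1\le1\}$. Logarithms are natural. An *instance* consists of the following objects.

- A nonempty compact convex set $K\subseteq\mathbb B$, with a fixed map $\mathrm{LMO}(c)\in\arg\min_{s\in K}\langle c,s\rangle$.
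- A convex differentiable $f:\mathbb R^d\to\mathbb R$ with $\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1$.
- A gradient oracle that draws a fresh seed $\zeta$ at each call and returns $g(x,\zeta)$, where
$$
\mathbb E\,g(x,\zeta)=\nabla f(x),\qquad \|g(x,\zeta)-\nabla f(x)\|_\infty\le\sigma\quad\text{almost surely}.
$$

One call to the gradient oracle is one *sample*. Let $x^*$ minimize $f$ over $K$, and write $f^*=f(x^*)$.

An *algorithm* is any measurable, adaptive, randomized procedure that knows $d,L,\sigma$. It may query the LMO at any vector and the gradient oracle at any point of $\mathbb B$, feasible or not. Whatever answers it receives, it respects its call budgets and outputs a point $\hat x\in\mathbb B$. On every instance, we require $\hat x\in K$ almost surely. Its *error* is $\mathbb Ef(\hat x)-f^*$.

Let $N(\epsilon,d,Q)$ be the least number of samples with which an algorithm making at most $Q$ LMO calls has error at most $\epsilon$ on every instance.

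Our upper bounds use $\gamma_t=2/(t+1)$, $A_t=t(t+1)/2$, and the usual Frank–Wolfe inequality [18].

**Lemma 2.1.** *If $x_{t-1},s_t\in\mathbb B$ and $x_t=(1-\gamma_t)x_{t-1}+\gamma_ts_t$, then*
$$
A_t(f(x_t)-f^*)\le A_{t-1}(f(x_{t-1})-f^*)+t\langle\nabla f(x_{t-1}),s_t-x^*\rangle+4L.
$$

*Proof.* Smoothness and convexity give
$$
f(x_t)\le(1-\gamma_t)f(x_{t-1})+\gamma_tf^*+\gamma_t\langle\nabla f(x_{t-1}),s_t-x^*\rangle+2L\gamma_t^2.
$$
Subtract $f^*$ and multiply by $A_t$. ∎

**Example 2.2.** For method (1), let $\xi_t=g_t-\nabla f(x_{t-1})$. The inner product in Lemma 2.1 is at most $2\|\xi_t\|_\infty$. Hence the error after $k$ steps is at most
$$
8L/k+2\max_t\mathbb E\|\xi_t\|_\infty. \tag{3}
$$
With batches of size $B$, the last term is $O(\sigma\sqrt{\log d/B})$. This gives the first row of Table 1. Since $\gamma_1=1$, the method may start at $x_0=0$ even if $0\notin K$.

## 3 Main Result: Samples Versus Oracle Calls

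**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following holds. Assume $0<\epsilon\le c_0\min\{L,\sigma\}$, and let $\kappa=(L+\sigma)/\epsilon$. All hidden constants are absolute.*

*1) **[Few Calls]** If $25L/\epsilon\le Q\le d/\kappa^{40}$, then*
$$
N(\epsilon,d,Q)=\Theta\left(\frac{\sigma^2}{\epsilon^2}\log d+\frac{L\sigma^2}{\epsilon^3}\log\frac dQ\right).
$$

*2) **[Many Calls]** If $Q\ge10^4\,d\,(L/\epsilon)^2$, then $N(\epsilon,d,Q)=O(\sigma^2\epsilon^{-2}\log d+L/\epsilon)$.*

*3) **[Nuclear Norm]** Replace vectors by $d\times d$ matrices, $\ell_1$ by the nuclear norm, and $\ell_\infty$ by the spectral norm. If $d\ge\kappa^{80}$ and $25L/\epsilon\le Q\le\sqrt d$, the sample complexity is $\Theta(L\sigma^2\epsilon^{-3}\log d)$.*

The exponents 40 and 80 are not optimized. The lower bound comes from the following statement, in which the algorithm has $k$ batches of $B$ samples and each vote has bias $1/p$.

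**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $k,Q\ge1$, $p\ge3$ and $B\ge2$ be integers, with $B$ even. Assume $L\ge4k\sigma/p$ and*
$$
d\ge C_0\,Q\,k^8B^3p^2\log^2(2d)\,\exp(3B/p^2). \tag{4}
$$
*Then every algorithm using at most $kB$ samples and $Q$ LMO calls has error at least $\sigma/(16p)$ on some instance.*

**The Hard Instance.** Set
$$
\ell=4k,\qquad \delta=\frac1{32\ell},\qquad a=\frac1{2\ell},\qquad M=Bp^2,\qquad G=\frac{\sigma}{2p}.
$$
The integers $b,n,w,W$ are fixed in Appendix A.1. Each level $j\in[\ell]$ owns a separate block of $Ww$ coordinates, divided into $W$ groups of size $w$. All random choices below are independent.

i) **[Hidden Signs]** In each group of level $j$, mark one uniformly random coordinate and give it a uniformly random sign. Let $\theta_j\in\{0,\pm1\}^d$ be the vector of these signs, with zeros elsewhere.

ii) **[Table of Votes]** For each marked coordinate $i$, draw $(e_i^1,\dots,e_i^M)$ uniformly from the strings in $\{\pm1\}^M$ with sum $M/p$. Such strings exist because $B$ is even. For $r\in[M]$, define the row $Z_j^r\in\mathbb R^d$ by $Z_j^r(i)=\theta_j(i)e_i^r$ on the marked coordinates of level $j$, and by zero elsewhere. Then
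$$
\frac1M\sum_{r=1}^MZ_j^r=\frac{\theta_j}{p}. \tag{5}
$$

iii) **[Vertices on Ties]** Let $S\subseteq[M]$ have size $B$. A marked coordinate $i$ of level $j$ is *tied on $S$* if $\sum_{r\in S}Z_j^r(i)=0$. If at least $nb$ coordinates are tied on $S$, divide the first $nb$ of them into $n$ consecutive sets of size $b$. Each of these sets $I$ gives a *vertex* $\theta_j|_I/b$, where $\theta_j|_I$ equals $\theta_j$ on $I$ and zero elsewhere.

Let $V_j$ contain these vertices for all $S$. So that $V_j$ is never empty, also include the vertex formed from the first $b$ marked coordinates. Every $v\in V_j$ has $\|v\|_1=\langle\theta_j,v\rangle=1$.

iv) **[Feasible Set]** Earlier levels are thickened slightly more than later ones:
$$
K=\operatorname{conv}\bigcup_{j=1}^{\ell}\Big(\tfrac12V_j+\delta(\ell-j)\,\mathbb B\Big)\subseteq\mathbb B.
$$
On query $c$, the LMO minimizes the score
$$
\tfrac12\langle c,v\rangle-\delta(\ell-j)\|c\|_\infty \tag{6}
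$$
over $j\in[\ell]$ and $v\in V_j$. Among equal scores it takes the lowest level, and then the lexicographically first vertex. It returns $\frac12v+\delta(\ell-j)u(c)$, where $u(c)$ is a minimizer of $\langle c,\cdot\rangle$ over $\mathbb B$, chosen by a fixed rule. This is an exact LMO for $K$.

v) **[Loss and Samples]** With $U$ uniform on $[a,2a]$ and $r$ uniform on $[M]$, define
$$
f(x)=G\sum_{j=1}^{\ell}\mathbb E_U\big(\langle\theta_j,x\rangle-U\big)_+,\qquad
g(x,(r,U))=\frac\sigma2\sum_{j=1}^{\ell}\mathbf 1\{\langle\theta_j,x\rangle>U\}\,Z_j^r. \tag{7}
$$

The set $K$ is fixed before any sample is drawn. It can overfit because it is prepared for every set $S$ of rows that might be drawn.

*Proof Sketch.* The full argument is in Appendix A.1. Divide the run into $k$ phases of $B$ samples. We show that in phase $j$ neither oracle reveals anything about the levels after $j$.

The signs on the tied coordinates of level $j$ remain uniform after the rows of phase $j$ are seen. The other answers in that phase carry too few bits to produce a query correlated with those signs. Hence, for every query, some vertex of level $j$ is almost unpenalized. The vertices of later levels are almost orthogonal to the query, so the extra thickness of level $j$ makes it win against them in (6).

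The output therefore has nearly all of its mass on the first $k$ of the $4k$ levels. This costs order $G$ in loss. ∎

### 3.1 Connection with Existing Lower Bounds

**Linear Minimization.** Jaggi [18] and Lan [21] show that order $L/\epsilon$ LMO calls are necessary. Grimmer and Liu [15] construct strongly convex sets whose LMO reveals one coordinate at a time, and Pokutta [26] treats randomized methods on strongly convex sets. These results count calls or iterations. Theorem 3.2 counts samples while allowing far more calls than optimization alone would require.

**Statistical Estimation.** The first term of (2) is classical. It follows from Fano's inequality, in the manner of [2], and holds even when $K$ is known.

**Chains of Hidden Directions.** Revealing random directions one after another is a standard technique for randomized algorithms [3, 30]. Hazan and Koren [16] show that an optimization oracle can be of little help in online learning. In the stochastic chains of Arjevani et al. [3], each link is revealed by a rare sample with large noise. Our samples are bounded, and the delay comes from the feasible set.

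**Overfitting.** Feldman [12] constructs convex problems that contain a bad empirical minimizer for almost every sample. Our vertices play a similar role against arbitrary adaptive queries. To control adaptivity, we count possible transcripts, as in the description length argument of Dwork et al. [11].

## 4 A Matching Algorithm

For $\nu>0$, consider the shifted entropy
$$
\psi(x)=\sum_{i=1}^d\omega(x_i),\qquad \omega(y)=(|y|+\nu)\log(1+|y|/\nu)-|y|.
$$
This regularizer appears in [27] and is close to the hypentropy of [14]. Since $\omega''(y)=1/(|y|+\nu)$, it is $(1/\nu)$-smooth in $\ell_2$, and hence in $\ell_1$. A large shift makes $\psi$ cheap to minimize with an LMO. A small shift makes the minimizer more stable under noise.

Given $\eta>0$, define
$$
\phi(m)=\max_{s\in K}\{\langle m,s\rangle-\psi(s)/\eta\}.
$$
Start from $x_0=m_0=0$. For $t=1,\dots,k$, let $g_t$ be the average of $B$ samples at $x_{t-1}$, and update
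$$
m_t=m_{t-1}-tg_t,\qquad s_t\approx\nabla\phi(m_t),\qquad x_t=(1-\gamma_t)x_{t-1}+\gamma_ts_t. \tag{8}
$$
Here $s_t\in K$ is the result of $T$ Frank–Wolfe steps on $\psi/\eta-\langle m_t,\cdot\rangle$, started at $0$. These inner steps use no samples.

The outer update is a double averaging scheme [10, 25]. It is also an undamped, time-varying form of the generalized Lion update of Chen et al. [9]. As in [9] and in accelerated mirror descent [20], we analyze it with a Lyapunov function containing a Fenchel–Young gap.

**Theorem 4.1.** *Let $\nu=\max\{1/d,\,8k/T\}$ and $\eta=\sqrt{B\log(2d)/(3k^3\sigma^2)}$. Method (8) uses $kB$ samples and $kT$ LMO calls, and satisfies*
$$
\mathbb Ef(x_k)-f^*\le\frac{8L}{k}+14\sigma\sqrt{\frac{\log(2d)}{kB}}+\sigma\sqrt{\frac{8\log(\nu d)}{B}}.
$$

*Proof Sketch.* Appendix A.2 gives the details. Split the batch noise at a threshold of about $\sigma\sqrt{2\log(\nu d)/B}$. The part below the threshold is paid for in full, as in (3). Only about $1/\nu$ coordinates exceed it, and $\psi$ has enough curvature to absorb that many, wherever they are. ∎

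### 4.1 Noise with a Fixed Gaussian Law

When the noise is Gaussian and its law does not depend on the query, it can replace the regularizer. We give the current sample extra weight inside the LMO, which is the gradient enhancement of [9]. Its noise then acts as the perturbation in follow-the-perturbed-leader [1, 19].

**Proposition 4.2.** *In place of bounded noise, assume that each sample is $g_t=\nabla f(x_{t-1})+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\Sigma)$ and $\max_i\Sigma_{ii}\le\sigma^2$. Run (8) with one sample per step and $s_t=\mathrm{LMO}(k^{3/2}g_t-m_{t-1})$. Then*
$$
\mathbb Ef(x_k)-f^*\le\frac{8L}k+3\sigma\sqrt{\frac{2\log(2d)}{k}}.
$$

The method uses $k$ samples and $k$ LMO calls, and it does not need to know $\Sigma$. The proof is in Appendix A.4.

## 5 Discussion

Theorem 3.1 gives an unconditional gap between statistical and oracle-efficient learning for a smooth convex problem. In high dimension, reducing the number of LMO calls from about $d$ to $d^{0.99}$ multiplies the sample complexity by order $L/\epsilon$. Reducing it further, down to order $L/\epsilon$, costs only another constant.

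The proof of Theorem 3.2 works for every fixed sequence of seeds. It therefore also covers methods that evaluate each seed at two points. Some assumption such as smoothness of the individual samples is thus necessary for variance reduction to reach $\epsilon^{-2}$ in this geometry. Exact feasibility is not essential either: allowing outputs in $\mathbb B$ within $\ell_1$ distance $1/8$ of $K$ only halves the bound.

The lower bound concerns sets known only through their LMO. It does not apply to an explicit set, such as the whole $\ell_1$ ball, onto which one can project. We do not determine the sample complexity in the window between parts 1 and 2 of Theorem 3.1. We also do not know whether Proposition 4.2 has an analogue for every bounded noise distribution that is independent of the query.

## Appendix A: Proofs

Throughout, write $\lambda=\log(2d)\ge1$.

### A.1 The Lower Bound

*Proof of Theorem 3.2.* Choose
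$$
b=\left\lceil\frac{6B\lambda}{\delta^2}\right\rceil,\qquad
n=\left\lceil\frac{6Q\lambda}{\delta^2}\right\rceil,\qquad
w=\frac{16kB}{\delta^2},\qquad
W=\left\lceil4Bnb\,e^{3B/p^2}\right\rceil.
$$
Since $1/\delta=128k$, we have $\ell Ww=O(Qk^8B^3\lambda^2e^{3B/p^2})$. For a large enough $C_0$, condition (4) gives $\ell Ww\le d$ and $M\le d$. In particular, $Q,\ell,n\le d$. Any remaining coordinates belong to no level.

**Step 1: Every outcome is a valid instance.** The function in (7) is convex and nonnegative, and
$$
\nabla f(x)=G\sum_j\Pr\big(U<\langle\theta_j,x\rangle\big)\,\theta_j.
$$
The $\theta_j$ have disjoint supports, and the density of $U$ is at most $1/a$. Hence $f$ is smooth with constant $G/a=4k\sigma/p\le L$.

The samples are unbiased by (5). They satisfy $\|g\|_\infty\le\sigma/2$, so the noise is at most $\sigma$.

Pick any $v_j\in V_j$ for each $j$. The point $x^*=\frac1{2\ell}\sum_jv_j$ lies in $K$ and has $\langle\theta_j,x^*\rangle=a$ for all $j$. Thus $f^*=0$.

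**Step 2: The staged run.** By adding ignored calls, assume that the algorithm takes exactly $kB$ samples. Fix its internal randomness and the seeds $(r_t,U_t)_{t\le kB}$. Until Step 5, all probabilities are over the instance.

For $j<k$, phase $j$ ends with the answer to the $jB$-th gradient call. Phase $k$ contains the rest of the run, including the output. Fix a set $S_j\subseteq[M]$ of size $B$ containing all indices $r_t$ used in phase $j$.

Define the *staged run* by changing the oracles in phase $j$: the minimum of (6) and the sum defining $g$ in (7) range only over levels $1,\dots,j$. Everything in the staged run up to the end of phase $j$ is a function of those levels.

Consider the following events in the staged run. Each is required for every phase $j$.

- $E_1$: for every LMO query $c$ in phase $j$, some $v\in V_j$ has $\langle c,v\rangle\le\delta\|c\|_\infty$.
- $E_2$: for every LMO query $c$ in phase $j$, every $i>j$ and every $v\in V_i$, we have $\langle c,v\rangle\ge-\delta\|c\|_\infty$.
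- $E_3$: for every gradient query or output $x$ in phase $j$ and every $i>j$, we have $\langle\theta_i,x\rangle\le\delta$.

On $E_1$, the best score of level $j$ is at most $(\delta/2-\delta(\ell-j))\|c\|_\infty$. On $E_2$, every score of a later level is at least this number. Equal scores go to the lower level, so the true LMO gives the staged answer.

On $E_3$, the indicators of the later levels in (7) vanish, because $\delta<a\le U_t$. So the true gradient oracle also gives the staged answer. By induction on the calls, the true and staged runs coincide on $E_1\cap E_2\cap E_3$.

**Step 3: The later levels stay hidden.** Fix a level $i$ and condition on levels $1,\dots,i-1$. All LMO queries in phases before $i$ are then determined, and there are at most $Q$ of them. By Lemma A.1(1) below,
$$
\Pr(E_2^c)\le\ell QnM^Be^{-b\delta^2/2}\le d^{B+3}(2d)^{-3B}\le\frac18.
$$
Similarly, a gradient query or output in phase $j$ is independent of the levels after $j$. Lemma A.1(2) and Chebyshev's inequality give
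$$
\Pr(E_3^c)\le\frac{kB+1}{w\delta^2}\le\frac18.
$$

**Step 4: The current level cannot be excluded.** Fix $j\le k$. By Lemma A.1(3), the number of coordinates of level $j$ tied on $S_j$ is binomial with mean at least $2nb$. The Chernoff bound [7] shows that it is less than $nb$ with probability at most $e^{-nb/4}$.

Condition on the following information:

- all of levels $1,\dots,j-1$;
- the marked positions of level $j$;
- the rows $Z_j^r$ for $r\in S_j$.

This information determines the tied coordinates. Suppose there are at least $nb$ of them, and let $\bar v$ be the average of the $n$ vertices formed from $S_j$. By Lemma A.1(4), $\bar v$ has $nb$ independent uniform entries $\pm1/(nb)$ on a fixed support. For any fixed $c$, Hoeffding's inequality [6] gives
$$
\Pr\big(\langle c,\bar v\rangle>\delta\|c\|_\infty\big)\le e^{-nb\delta^2/2}\le(2d)^{-3bQ}. \tag{9}
$$

We now count the queries that can occur in phase $j$ under this conditioning. The history before the phase is fixed. A staged gradient answer is determined by its query and by the single bit $\mathbf 1\{\langle\theta_j,x\rangle>U_t\}$. A staged LMO answer is determined by its query and by the winning vertex, whose support identifies its level. Each vertex is one of at most $(2d)^b$ vectors with $b$ nonzero entries $\pm1/b$.

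The phase is therefore determined by $B$ bits and at most $Q$ such vectors. All of its LMO queries belong to a set of size at most $Q\,2^B(2d)^{bQ}$ that is fixed by the conditioning.

Apply (9) to every query in this set. If $\langle c,\bar v\rangle\le\delta\|c\|_\infty$, then one of the vertices averaged in $\bar v$ satisfies the same bound. Since $e^{-nb/4}\le e^{-nb\delta^2/2}$, summing over $j$ gives
$$
\Pr(E_1^c)\le2kQ\,2^B(2d)^{-2bQ}\le2(2d)^{-b}\le\frac18.
$$
Here we used $kQ2^B\le d^22^B\le(2d)^b$, which holds because $b\ge B\ge2$.

**Step 5: The output has large loss.** With probability at least $1/2$, all three events hold. The true output then satisfies $\langle\theta_i,\hat x\rangle\le\delta$ for every $i>k$.

The vector $\sum_j\theta_j$ has $\ell_\infty$ norm one, and its inner product with every vertex is one. Hence every $x\in K$ has $\sum_j\langle\theta_j,x\rangle\ge\frac12-\delta\ell$. If $\hat x\in K$, it follows that
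$$
\sum_{j\le k}\langle\theta_j,\hat x\rangle\ge\frac12-2\delta\ell=\frac7{16}.
$$
Using $y_+\ge y$ and $k\,\mathbb EU=3/16$, we obtain
$$
f(\hat x)\ge G\sum_{j\le k}\big(\langle\theta_j,\hat x\rangle-\mathbb EU\big)\ge\frac G4.
$$

Now average over the seeds and the algorithm's randomness. There are finitely many instances, and on each the output is feasible almost surely. Since $f\ge0=f^*$, the average error over instances is at least $G/8=\sigma/(16p)$. Some instance has at least this error. ∎

**Lemma A.1.** *The construction has the following properties.*

1. *For fixed $c$, the probability that some $v\in V_j$ has $\langle c,v\rangle<-\delta\|c\|_\infty$ is at most $nM^Be^{-b\delta^2/2}$.*
2. *For fixed $x\in\mathbb B$, we have $\sum_j\mathbb E\langle\theta_j,x\rangle^2\le1/w$.*
3. *For fixed $S$ of size $B$, the marked coordinates are tied on $S$ independently, with a common probability of at least $e^{-3B/p^2}/(2B)$.*
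4. *For fixed $S$ of size $B$, condition on the marked positions of level $j$ and on $(Z_j^r)_{r\in S}$. The signs of $\theta_j$ on the tied coordinates are then independent and uniform.*

*Proof.* 1) A marked coordinate $i$ is tied on $S$ exactly when $\sum_{r\in S}e_i^r=0$. So the supports of the vertices depend only on the marked positions and the strings $e_i$, which are independent of the signs. There are at most $1+n\binom MB\le nM^B$ supports. Condition on them and apply Hoeffding's inequality to each.

2) The groups are independent and centered. Each contributes $1/w$ times the sum of $x_i^2$ over the group. The total is at most $\|x\|_2^2/w\le1/w$.

3) Independence holds by construction. Each string has $M_\pm=M(1\pm1/p)/2$ entries equal to $\pm1$. Writing $(y)_q$ for the falling factorial, the probability of a tie is
$$
\binom B{B/2}\frac{(M_+)_{B/2}\,(M_-)_{B/2}}{(M)_B}
\ge\binom B{B/2}\left(\frac{(M_+-B/2)(M_--B/2)}{M^2}\right)^{B/2}.
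$$
Since $B/M=p^{-2}$, the ratio in parentheses equals $\frac14((1-p^{-2})^2-p^{-2})$, which is at least $\frac14(1-3p^{-2})$. Now use $\binom B{B/2}\ge2^B/(2B)$ and $1-y\ge e^{-2y}$ for $0\le y\le1/2$.

4) Given the marked positions, the pairs $(\theta_j(i),e_i)$ are independent over $i$. It suffices to consider one coordinate. Suppose its votes on $S$ form a string $z$ with sum zero. The likelihoods of the two signs are $\Pr(e_i|_S=z)$ and $\Pr(e_i|_S=-z)$. These are equal, because $-z$ is a permutation of $z$ and $e_i$ is exchangeable. ∎

### A.2 The Upper Bound

Write $D(s,z)=\psi(s)-\psi(z)-\langle\nabla\psi(z),s-z\rangle$ for the Bregman divergence of $\psi$.

*Proof of Theorem 4.1.* Define
$$
H_t=A_t(f(x_t)-f^*)+\big[\phi(m_t)+\psi(x^*)/\eta-\langle m_t,x^*\rangle\big].
$$
The bracket is nonnegative by the definition of $\phi$. On $\mathbb B$ we have $0\le\psi\le\log(1+1/\nu)\le\lambda$. Hence $\phi(0)\le0$ and $H_0\le\lambda/\eta$.

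Apply (3) with exact gradients to the inner problem, whose smoothness is $1/(\eta\nu)$. Its error is at most $8/(\eta\nu T)\le1/(k\eta)$, so
$$
\phi(m_t)\le\langle m_t,s_t\rangle-\psi(s_t)/\eta+1/(k\eta).
$$
Let $z_t$ be the exact maximizer defining $\phi(m_{t-1})$. This point is used only in the analysis, and it is determined before batch $t$ is drawn. Its first-order optimality condition gives
$$
\langle m_{t-1},s_t\rangle-\psi(s_t)/\eta\le\phi(m_{t-1})-D(s_t,z_t)/\eta.
$$
Since $m_t=m_{t-1}-tg_t$, these two inequalities imply
$$
\phi(m_t)-\phi(m_{t-1})\le-t\langle g_t,s_t\rangle-D(s_t,z_t)/\eta+1/(k\eta).
$$
Combine this with Lemma 2.1 and write $\xi_t=g_t-\nabla f(x_{t-1})$. Then
$$
H_t-H_{t-1}\le4L+\frac1{k\eta}-t\langle\xi_t,z_t-x^*\rangle+\frac1\eta\Big[\langle-\eta t\xi_t,s_t-z_t\rangle-D(s_t,z_t)\Big].
$$

Given the past, the third term has mean zero. By Hoeffding's inequality, $-\eta t\xi_t$ satisfies the hypothesis of Lemma A.2 below with $v=\eta^2t^2\sigma^2/B$. Therefore
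$$
\mathbb E[H_t-H_{t-1}]\le4L+\frac1{k\eta}+t\sigma\sqrt{\frac{8\log(\nu d)}B}+\frac{6\eta t^2\sigma^2}B.
$$
Sum over $t$ and divide by $A_k=\sum_{t\le k}t\ge k^2/2$. This yields
$$
\mathbb Ef(x_k)-f^*\le\frac{8L}k+\sigma\sqrt{\frac{8\log(\nu d)}B}+\frac2{k^2}\left(\frac{2\lambda}\eta+\frac{6\eta k^3\sigma^2}B\right).
$$
With the stated $\eta$, the last term equals $8\sqrt3\,\sigma\sqrt{\lambda/(kB)}$, and $8\sqrt3<14$. ∎

**Lemma A.2.** *Assume $\nu\ge1/d$ and $z\in\mathbb B$. Let $\xi$ be a random vector with $\Pr(|\xi_i|>u)\le2e^{-u^2/(2v)}$ for all $i$ and all $u\ge0$. Its coordinates may be dependent. Then*
$$
\mathbb E\max_{s\in\mathbb B}\{\langle\xi,s-z\rangle-D(s,z)\}\le\sqrt{8v\log(\nu d)}+6v.
$$

*Proof.* The conjugate of $\omega$ is $\omega^*(y)=\nu(e^{|y|}-1-|y|)$. Put $y_i=\omega'(z_i)$, so that $\nu e^{|y_i|}=|z_i|+\nu$. For every real $u$,
$$
(\omega^*)''(y_i+u)=\nu e^{|y_i+u|}\le(|z_i|+\nu)e^{|u|}.
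$$
Let $D_i$ be the contribution of coordinate $i$ to $D(s,z)$. The Fenchel–Young inequality [8] and Taylor's formula give
$$
u(s_i-z_i)-D_i\le\omega^*(y_i+u)-\omega^*(y_i)-u(\omega^*)'(y_i)\le(|z_i|+\nu)(e^{|u|}-1-|u|). \tag{10}
$$

Set $\tau=\sqrt{2v\log(\nu d)}+v$ and $Y_i=(|\xi_i|-\tau)_+$. Split $\xi$ into its coordinatewise clipping to $[-\tau,\tau]$ and the remainder. The clipped part contributes at most $2\tau$, since $\|s-z\|_1\le2$. Applying (10) to the remainder gives, for all $s\in\mathbb B$,
$$
\langle\xi,s-z\rangle-D(s,z)\le2\tau+\sum_i(|z_i|+\nu)(e^{Y_i}-1-Y_i).
$$

Because $\tau^2\ge2v\log(\nu d)$ and $\tau\ge v$,
$$
\Pr(Y_i>u)\le2e^{-(\tau+u)^2/(2v)}\le\frac2{\nu d}\,e^{-u}e^{-u^2/(2v)}.
$$
Using $1-e^{-u}\le u$, we obtain
$$
\mathbb E(e^{Y_i}-1-Y_i)=\int_0^\infty(e^u-1)\Pr(Y_i>u)\,du\le\frac{2v}{\nu d}.
$$
Finally, $\sum_i(|z_i|+\nu)\le1+\nu d\le2\nu d$. The expectation in the lemma is therefore at most $2\tau+4v$, as claimed. ∎

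### A.3 The Sample Complexity

*Proof of Theorem 3.1.* Let $R=d/Q$. By taking $c_0$ small, we may assume that $L/\epsilon$ and $\sigma/\epsilon$ exceed any fixed constant.

**Upper bounds.** In Theorem 4.1, take $k=\lceil24L/\epsilon\rceil\le25L/\epsilon$ and $T=\lfloor Q/k\rfloor\ge Q/(2k)$. Then $\nu d\le\max\{1,16k^2R\}$. Choose
$$
B=\left\lceil\frac{\sigma^2}{\epsilon^2}\max\left\{\frac{1764\lambda}k,\ 72\log(\nu d)\right\}\right\rceil.
$$
Each of the three error terms is at most $\epsilon/3$. The number of samples is
$$
kB=O\left(k+\frac{\sigma^2\lambda}{\epsilon^2}+\frac{k\sigma^2}{\epsilon^2}\log(\nu d)\right).
$$
In part 1, we have $16k^2\le\kappa^{40}\le R$, so $\log(\nu d)\le2\log R$, and the term $k$ is absorbed. In part 2, we have $16k^2R\le1$, so $\log(\nu d)=0$. This proves both upper bounds.

**First term of the lower bound.** Let $K$ be the probability simplex, with a fixed LMO. Let $f(x)=-4\epsilon x_I$ for a uniformly random index $I$. Each sample has independent coordinates in $\{\pm\sigma/2\}$ and mean $\nabla f$.

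Error at most $\epsilon$ implies $\mathbb E\hat x_I\ge3/4$. An index drawn from the distribution $\hat x$ then equals $I$ with probability at least $3/4$. Given $I$, one sample has Kullback–Leibler divergence at most $64\epsilon^2/\sigma^2$ from the uniform distribution on $\{\pm\sigma/2\}^d$. Fano's inequality [5] shows that the number $N$ of samples satisfies
$$
64N\epsilon^2/\sigma^2\ge\tfrac34\log d-\log2.
$$
Since $d$ is large in part 1, we get $N=\Omega(\sigma^2\epsilon^{-2}\log d)$.

**Second term of the lower bound.** If $\lambda>\kappa\log R$, the second term of (2) is at most $\sigma^2\lambda/\epsilon^2$, and the previous bound covers it. Assume therefore that $\lambda\le\kappa\log R$. Set
$$
p=\left\lfloor\frac\sigma{32\epsilon}\right\rfloor,\qquad
k=\left\lfloor\frac{Lp}{4\sigma}\right\rfloor,\qquad
B=2\left\lfloor\frac{p^2\log R}{12}\right\rfloor.
$$
Then $p=\Theta(\sigma/\epsilon)$, $k=\Theta(L/\epsilon)$ and $B=\Theta(p^2\log R)$. Also $k,p\le\kappa$, $L\ge4k\sigma/p$ and $e^{3B/p^2}\le\sqrt R$.

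The right side of (4), divided by $Q$, is at most
$$
C_0\,\kappa^{18}(\log R)^5\sqrt R\le C_0(\log R)^5R^{0.95}\le R,
$$
because $R\ge\kappa^{40}$ and $\kappa$ is large. By Theorem 3.2, any algorithm with $kB$ samples has error at least $\sigma/(16p)\ge2\epsilon$ on some instance. Hence
$$
N(\epsilon,d,Q)>kB=\Omega(L\sigma^2\epsilon^{-3}\log R).
$$

**Nuclear norm.** Given a vector instance, place $K$ and the samples on the diagonal, and use the objective $X\mapsto f(\operatorname{diag}X)$. The $\ell_1$ norm of the diagonal of a matrix is at most its nuclear norm. The spectral norm of a diagonal matrix is the $\ell_\infty$ norm of its diagonal. So the matrix instance has the same $L$ and $\sigma$, and each call to it is simulated by one call to the vector instance. Since $R\ge\sqrt d\ge\kappa^{40}$, part 1 gives the lower bound.

For the upper bound, the proof of (3) holds in any pair of dual norms. The average of $B$ independent centered $d\times d$ matrices of spectral norm at most $\sigma$ has expected spectral norm $O(\sigma\sqrt{\log(2d)/B})$, by the matrix Hoeffding inequality [29]. Thus method (1) attains the claimed number of samples with at most $25L/\epsilon$ LMO calls. ∎

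### A.4 Gaussian Noise

*Proof of Proposition 4.2.* Let $h(m)=\max_{s\in K}\langle m,s\rangle$, $\alpha=k^{3/2}$ and $\xi\sim\mathcal N(0,\Sigma)$. In this proof, define
$$
\phi(m)=\mathbb E\,h(m-\alpha\xi),\qquad \rho=\mathbb E\,h(\xi).
$$
We have $0\le\rho\le\sigma\sqrt{2\lambda}$ by the Gaussian maximal inequality [4]. Jensen's inequality gives $\phi(m)\ge\langle m,x^*\rangle$.

Condition on the past. Write $m=m_{t-1}$, $\mu=\nabla f(x_{t-1})$ and $\bar s=\mathbb Es_t$. Since $s_t\in\partial h(m-\alpha\mu-\alpha\xi_t)$, we have $\bar s\in\partial\phi(m-\alpha\mu)$. Thus the convex function $u\mapsto\phi(m-u\mu)$ has subgradient $-\langle\mu,\bar s\rangle$ at $u=\alpha$. As $t\le\alpha$,
$$
\phi(m-t\mu)-\phi(m)\le-t\langle\mu,\bar s\rangle.
$$
For $\xi$ independent of $\xi_t$, the vector $\alpha\xi+t\xi_t$ has the law of $\sqrt{\alpha^2+t^2}\,\xi$. Sublinearity of $h$ then gives
$$
\mathbb E\,\phi(m_t)\le\phi(m-t\mu)+\big(\sqrt{\alpha^2+t^2}-\alpha\big)\rho\le\phi(m-t\mu)+\frac{t^2\rho}{2\alpha}.
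$$

Let $H_t=A_t(f(x_t)-f^*)+\phi(m_t)-\langle m_t,x^*\rangle$. The last two displays and Lemma 2.1 imply
$$
\mathbb E[H_t-H_{t-1}]\le4L+\frac{t^2\rho}{2\alpha}.
$$
Since $H_0=\alpha\rho$, summing gives $A_k\,\mathbb E[f(x_k)-f^*]\le4Lk+\frac32k^{3/2}\rho$. Dividing by $A_k\ge k^2/2$ completes the proof. ∎
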